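# The Value of Adaptivity for Identifying All ε-Best Arms in Misspecified Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a sequential experiment can save over a design fixed in advance when the goal is to identify all ε-best arms. The mean rewards are within $L$ of a $d$-dimensional linear model, and the returned set may also contain $2\varepsilon$-best arms. We show that the minimax saving has a phase transition at $L\asymp\varepsilon/\sqrt d$. Below this level, a static design is optimal up to a universal constant on every arm set. At a constant multiple of this level, adaptivity can already save a factor of order $\sqrt d$. From $L\asymp\varepsilon\sqrt{\log d/d}$ up to a constant fraction of $\varepsilon$, it can save a factor of order $d$. These savings persist when the static design only has to find one good arm, at an accuracy relaxed by any constant. With a constant relaxation, the order $d$ cannot be exceeded on any arm set. Once $L$ is a large multiple of $\varepsilon$, static sampling is optimal again.

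*Key words:* ranking and selection; adaptive experiment; optimal design; linear bandits; model misspecification

## 1. Introduction

This paper concerns the selection of all nearly optimal candidates from a large pool. A decision-maker measures candidates with noise and uses their features to share information between them. She can commit to her measurements in advance, or she can adapt them to the results. Adapting is expensive in several common settings.

- *Drug Discovery*: A fixed list of compounds can be synthesized in parallel, whereas a sequential campaign must wait for each assay.
- *Simulation and Product Testing*: A fixed design can be spread over processors or markets without coordination.

It is therefore important to know when adaptivity pays. Li et al. (2025) studied the identification of all ε-best arms in linear bandits and raised two points that motivate this paper. Their experiments suggest that static allocations are sometimes preferable to adaptive ones (their Remark 2). Their guarantee under misspecification requires the model error to be below the required resolution divided by $2\sqrt d$ (their Theorem 4).

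We show that these points are connected. Up to a constant factor, their misspecification level is where static designs stop being minimax optimal.

### 1.1. Main Contributions

Table 1 gives the largest ratio, over all arm sets in $\mathbb R^d$, of the static to the adaptive minimax sample complexity. Corollary 1 is the formal statement.

**Table 1. Largest Gain From Adaptivity at a Fixed Confidence Level**

| Relative misspecification $L/\varepsilon$ | Gain |
|---|---|
| at most $c/\sqrt d$ | $O(1)$ |
| from $C/\sqrt d$ to $C\sqrt{\log d/d}$ | $\Omega(\sqrt d)$ and $O(d)$ |
| from $C\sqrt{\log d/d}$ to $c$ | $\Theta(d)$ |
| at least $C$ | $O(1)$ |

- *A Jump at the Threshold*: Our main result, Theorem 4, gives arm sets on which misspecification makes adaptive sampling polynomially better than every static design. The gain is of order $\sqrt d$ just above the threshold, and it reaches order $d$ within a further factor $\sqrt{\log d}$.
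- *A Matching Ceiling*: On every arm set, a static design matches any adaptive algorithm with $O(\min\{d,\log K\})$ times as many samples, up to rounding and a constant loss in accuracy (Theorem 3). Here $K$ is the number of arms.
- *No Gain Below the Threshold*: We determine the minimax sample complexity of every arm set up to a universal constant, and a static design attains it (Theorems 1 and 2). Hence the gains in Theorem 4 are caused by misspecification.

### 1.2. Related Literature

**All ε-Best Arms Identification.** Mason et al. (2020) introduced the problem, and Al Marjani et al. (2022) found its high-confidence complexity for unstructured arms. Mason et al. (2022) and Li et al. (2025) analyzed phased algorithms for linear and misspecified models. Their bounds use a union bound over arms, and they do not compare the best adaptive algorithm with the best static one.

**Misspecification.** Du et al. (2020) and Lattimore et al. (2020) showed that a uniform model error can be amplified by about $\sqrt d$ unless very many arms are sampled. We use their device of hiding a linear function by setting its small values to zero. Their lower bounds apply to adaptive and static algorithms alike. Réda et al. (2021) gave an asymptotically optimal method for misspecified top-$m$ identification.

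**The Power of Adaptivity.** Katz-Samuels et al. (2020) introduced designs that minimize a Gaussian width. The closest work to ours is Maiti et al. (2026), who consider finding *one* ε-best arm in an exactly linear model. They show that the width gives the complexity of fixed designs, and that adaptivity beats it on a union of balls, by a factor up to the square root of the ambient dimension. Chandak et al. (2026) extend the fixed-design theory to offline data. Theorem 1 shows that no such gain exists for *all* ε-best arms in a linear model. Its proof uses a Gaussian prior matched to a design, as Maiti et al. do, and the classical fact that adaptive sampling preserves Gaussian posteriors (see Plaskota 1996).

Locating a heavy block before learning it is the source of the gain in Maiti et al. It also underlies adaptivity gaps in noiseless approximation (Heinrich 2024; see Krieg et al. 2024). Our construction makes such blocks arise from the model error alone. It borrows incidence vectors of lines from DeVore (2007) and repeated thresholding from Haupt et al. (2011). The proof of Theorem 3 uses the duality between two-point bounds and linear estimators in Donoho (1994).

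## 2. Problem Formulation

**Notations.** For $f\in\mathbb R^K$, let
$$\operatorname{osc}(f)=\max_i f_i-\min_i f_i,\qquad \Delta_i(f)=\max_j f_j-f_i,\qquad G_\varepsilon(f)=\{i:\Delta_i(f)\le\varepsilon\}.$$
The letters $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

**Setting.** The arms $a_1,\dots,a_K$ span $\mathbb R^d$, where $d\ge2$, and they form the rows of a matrix $\Psi$. The mean vector belongs to
$$\mathcal M_L=\{\Psi\theta+b:\ \theta\in\mathbb R^d,\ \|b\|_\infty\le L\},$$
where $L$ is known. A pull of arm $i$ returns $\mu_i$ plus independent $\mathcal N(0,1)$ noise. All results assume $0<\varepsilon\le1$ and $0<\delta\le1/10$.

### 2.1. Probably Approximately Correct Algorithms

Exact recovery of $G_\varepsilon(\mu)$ has infinite worst-case cost, because an arm may lie arbitrarily close to the boundary. Like Mason et al. (2020), we allow a slack.

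**Definition 1 (δ-PAC Algorithm).** An algorithm is δ-PAC for *all arms* at accuracy $\varepsilon$ if, for every $\mu\in\mathcal M_L$, with probability at least $1-\delta$ it stops and returns a set $\widehat G$ with
$$G_\varepsilon(\mu)\subseteq\widehat G\subseteq G_{2\varepsilon}(\mu).$$
It is δ-PAC for *one arm* if it instead returns an element of $G_{2\varepsilon}(\mu)$.

**Definition 2 (Static Algorithm).** An algorithm is *static* if its sequence of arms depends only on its random seed. Its stopping rule and decision rule may depend on the rewards.

Let $\tau$ be the number of samples. Define $\mathsf A_{\rm all}(\varepsilon)$ and $\mathsf A_{\rm one}(\varepsilon)$ as the infimum of $\sup_{\mu\in\mathcal M_L}\mathbb E_\mu[\tau]$ over δ-PAC algorithms for the two tasks. Define $\mathsf S_{\rm all}(\varepsilon)$ and $\mathsf S_{\rm one}(\varepsilon)$ in the same way over static algorithms. Then $\mathsf A_{\rm one}\le\mathsf A_{\rm all}\le\mathsf S_{\rm all}$ and $\mathsf S_{\rm one}\le\mathsf S_{\rm all}$.

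Each of our algorithms computes an estimate $\hat\mu$ and returns $G_{3\varepsilon/2}(\hat\mu)$. Since $|\Delta_i(\hat\mu)-\Delta_i(\mu)|\le\operatorname{osc}(\hat\mu-\mu)$, this answer is correct whenever
$$\operatorname{osc}(\hat\mu-\mu)\le\varepsilon/2.\tag{1}$$

### 2.2. Optimal Design of Experiment

For an allocation $\nu\in\mathbb R_+^K$, write
$$|\nu|=\sum_i\nu_i,\qquad V(\nu)=\sum_i\nu_ia_ia_i^\top,\qquad\|f\|_\nu^2=\sum_i\nu_if_i^2.$$
A *design* is an allocation with $|\nu|=1$.

**G-Optimal Design.** There is a design $\lambda^G$ with $\|a_i\|^2_{V(\lambda^G)^{-1}}\le d$ for every $i$ (Kiefer and Wolfowitz 1960).

**Width-Optimal Design.** Let $\Phi(\theta)=\max_i\langle a_i,\theta\rangle$. The *width* of the arm set is
$$w=\min_\lambda\ \mathbb E\,\Phi(g),\qquad g\sim\mathcal N(0,V(\lambda)^{-1}),$$
where $\lambda$ ranges over designs with $V(\lambda)$ invertible. A minimizer $\lambda^*$ exists, because the variance of some difference $\langle a_i-a_j,g\rangle$ diverges as $V(\lambda)$ becomes singular.

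**Detection Allocation.** The cost of ruling out every nonflat mean vector is
$$H=\min\big\{|\nu|:\ \|f\|_\nu\ge1\text{ for all }f\in\mathcal M_L\text{ with }\operatorname{osc}(f)>4\varepsilon\big\}.\tag{2}$$

## 3. Lower Bounds and Problem Complexity

The first bound is a standard change of measure.

**Proposition 1.** *For every arm set and every $L\ge0$,*
$$\mathsf A_{\rm one}(\varepsilon)\ge H\log\frac1{4\delta}\qquad\text{and}\qquad H\ge\frac{2(d-1)}{25\varepsilon^2}.$$

The second bound shows that adaptive algorithms must also pay for the width.

**Theorem 1 (Lower Bound).** *For every arm set and every $L\ge0$,*
$$\mathsf A_{\rm all}(\varepsilon)\ge c\,\frac{w^2+d\log(1/\delta)}{\varepsilon^2}.$$

The proof reflects the unknown parameter through its posterior mean. With too few samples, some arm is nearly best for the parameter and nearly worst for its reflection, so no set is correct for both. Both results are proved in Section EC.1.

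## 4. Static Algorithms and Upper Bounds

Static designs are optimal when the model is very accurate and when it is very inaccurate.

**Theorem 2 (Optimality of Static Designs).** *The following hold for every arm set.*

*(a) If $L\le\varepsilon/(24\sqrt d)$, then*
$$\mathsf S_{\rm all}(\varepsilon)\asymp\mathsf A_{\rm all}(\varepsilon)\asymp\frac{w^2+d\log(1/\delta)}{\varepsilon^2}.$$

*(b) If $L\ge C\varepsilon$, then*
$$\mathsf S_{\rm all}(\varepsilon)\asymp\mathsf A_{\rm all}(\varepsilon)\asymp\frac{K\log(K/\delta)}{\varepsilon^2}.$$

Part (a) applies least squares to a mixture of $\lambda^*$ and $\lambda^G$, which is the design of Maiti et al. (2026). Part (b) uses uniform sampling. Between these regimes, a multiple of the detection allocation limits what adaptivity can gain.

**Theorem 3 (Ceiling on the Gain).** *For every arm set and every $0<L\le\varepsilon$,*
$$\mathsf S_{\rm all}(60\varepsilon)\le C\left(1+\frac{\min\{d,\log K\}}{\log(1/\delta)}\right)\mathsf A_{\rm one}(\varepsilon)+K.$$

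The term $K$ comes from rounding and does not grow as $\varepsilon\to0$. Theorems 2 and 3 are proved in Sections EC.2 and EC.3.

## 5. Adaptivity Under Model Misspecification

Fix an integer $\Lambda\ge1$. This is the factor by which we relax the accuracy required of static algorithms. Set
$$B=800\Lambda,\qquad M=\frac{\varepsilon}{40L}.$$

### 5.1. Library Arm Sets

The arm sets are unions of additive libraries of the Free–Wilson type used by Li et al. (2025). A *library* has the following parts.

- There are $n$ *sites*, each with $r$ features, where $nr\le d$. The block of $\theta$ that belongs to site $s$ is $\theta_s\in\mathbb R^r$.
- There is a *dictionary* $\mathcal V\subset\{\pm1\}^r$ of size $N$, with $|\langle v,v'\rangle|\le r/(2B^2)$ for distinct $v,v'\in\mathcal V$.
- There are $k$ *families*. Family $j$ offers a set $\mathcal V_{js}\subseteq\mathcal V$ of size $u$ at each site $s$. For $j\ne j'$, the sets $\mathcal V_{js}$ and $\mathcal V_{j's}$ intersect for at most one $s$.

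The library defines three kinds of arms.

1. The *coordinate arms* are $e_1,\dots,e_d$.
2. The *probes* $p_{sv}$, for each site $s$ and each $v\in\mathcal V$, are given by $\langle p_{sv},\theta\rangle=\frac Br\langle v,\theta_s\rangle$. The probe $p_{sv}$ belongs to family $j$ if $v\in\mathcal V_{js}$.
3. The *compounds* of family $j$ are $\frac Mn\sum_s\sigma_sp_{sv_s}$, for all $\sigma_s\in\{\pm1\}$ and $v_s\in\mathcal V_{js}$.

We use two libraries.

**Plane Library.** Let $q$ be the largest power of two with $q^2\le d$. Index both the sites and the rows $h_y$ of a $q\times q$ Hadamard matrix by the field $\mathbb F_q$. The dictionary consists of these rows. Each affine map $s\mapsto\alpha s+\alpha'$ gives a family with $\mathcal V_{js}=\{h_{\alpha s+\alpha'}\}$. Thus
$$n=r=N=q,\qquad k=q^2,\qquad u=1.$$

**Dense Library.** Let $r$ be the smallest power of two with $r\ge40B^4\log d$, and set
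$$n=\lfloor d/r\rfloor,\qquad k=u=nr,\qquad N=ku.$$
Each family offers the same set at every site. This set consists of the rows of $n$ copies of an $r\times r$ Hadamard matrix, where the columns of every copy are multiplied by independent random signs. The dictionary is the union of these $k$ sets.

Rows of one copy are orthogonal. By Hoeffding's inequality, two rows of different copies violate the dictionary condition with probability at most $2e^{-r/(8B^4)}\le2d^{-5}$. There are at most $d^4$ pairs, so some choice of signs is valid, and we fix one.

For large $d$, both libraries satisfy
$$d\le4nr,\qquad n\ge\sqrt d/2,\qquad k\le d,\qquad r\le N.\tag{3}$$

### 5.2. Algorithm

The algorithm LinSIFT (**S**creen, **I**dentify **F**amilies, **T**est) first fits the linear model on the coordinate arms. This fit can be badly wrong on only a bounded number of families. Each such family disagrees with the fit at a constant fraction of the sites, so a few random sites expose it.

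Let $m=1600B^4$, and let $\kappa$ be a sufficiently large constant depending only on $B$.

**Algorithm 1 (LinSIFT).** Every step uses fresh samples.

1. *Fit.* Pull each coordinate arm $\big\lceil\kappa\big(\frac{\log(2u)}{rL^2}+\frac{\log d}{\varepsilon^2}\big)\big\rceil$ times. Let $\hat\theta$ be the vector of averages.
2. *Calibrate.* Draw $m$ distinct sites uniformly at random. Pull each of their coordinate arms $\lceil\kappa/L^2\rceil$ times, and let $\tilde\theta$ hold the averages.
3. *Screen.* Start with all probes at the drawn sites. In round $\ell=1,\dots,\lceil\log_2(100mN)\rceil$, pull each surviving probe $p$ a total of $\lceil\kappa\ell/L^2\rceil$ times. Discard it if its average in that round is within $4L$ of $\langle p,\tilde\theta\rangle$.
4. *Identify.* Flag each family that contains final survivors at two different sites.
5. *Test.* Pull each probe $p_{sv}$ of each flagged family $\lceil\kappa\log(2u)/L^2\rceil$ times. Let $\bar y_{sv}$ be the average.
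6. *Estimate.* For a compound of a flagged family, set $\hat\mu=\frac Mn\sum_s\sigma_s\bar y_{sv_s}$. For every other arm $a$, set $\hat\mu=\langle a,\hat\theta\rangle$.

To reach confidence $1-\delta$, we cap the cost of each run, repeat it $O(\log(1/\delta))$ times, and take the median estimate for each arm.

### 5.3. Separation From Static Designs

**Theorem 4 (Gain From Adaptivity).** *For every integer $\Lambda\ge1$, there are constants $c_\Lambda,C_\Lambda,d_\Lambda>0$ such that the following hold for all $d\ge d_\Lambda$.*

*(a) If $B/\sqrt d\le L/\varepsilon\le B\sqrt{\log d/d}$, the plane library satisfies*
$$\mathsf A_{\rm all}(\varepsilon)\le C_\Lambda\frac{\sqrt d\,\log(1/\delta)}{L^2}\qquad\text{and}\qquad\mathsf S_{\rm one}(\Lambda\varepsilon)\ge c_\Lambda\frac d{L^2}.$$

*(b) If $B\sqrt{\log d/d}\le L/\varepsilon\le1/(16B)$, the dense library satisfies*
$$\mathsf A_{\rm all}(\varepsilon)\le C_\Lambda\frac{d^2\log(1/\delta)}{L^2}\qquad\text{and}\qquad\mathsf S_{\rm one}(\Lambda\varepsilon)\ge c_\Lambda\frac{d^3}{L^2}.$$

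The proof is in Section EC.4. To combine the theorems, put $L=\rho\varepsilon$ and define
$$\operatorname{Gain}(d,\rho,\delta)=\sup_{\text{arm sets in }\mathbb R^d}\ \limsup_{\varepsilon\to0}\ \frac{\mathsf S_{\rm all}(60\varepsilon)}{\mathsf A_{\rm all}(\varepsilon)}.$$

**Corollary 1 (Phase Diagram).** *Take $\Lambda=60$, let $d$ be sufficiently large, and let $e^{-d}\le\delta\le1/10$.*

1. *If $\rho\le1/(24\sqrt d)$ or $\rho\ge C$, then $\operatorname{Gain}\le C$.*
2. *If $B/\sqrt d\le\rho\le1/(16B)$, then $c\sqrt d/\log(1/\delta)\le\operatorname{Gain}\le Cd/\log(1/\delta)$.*
3. *If $B\sqrt{\log d/d}\le\rho\le1/(16B)$, then $\operatorname{Gain}\asymp d/\log(1/\delta)$.*

*Statements 2 and 3 also hold for identifying one arm.*

*Proof.* The estimators in Theorem 2 satisfy (1), so they also solve the problem at accuracy $60\varepsilon$. This gives statement 1. The libraries depend on $\varepsilon$ and $L$ only through $\rho$, so Theorem 4 gives the lower bounds. Theorem 3 gives the upper bounds, since $\mathsf A_{\rm one}(\varepsilon)\to\infty$ by Proposition 1. Both tasks are covered because $\mathsf A_{\rm one}\le\mathsf A_{\rm all}$ and $\mathsf S_{\rm one}\le\mathsf S_{\rm all}$. ∎

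### 5.4. Insights

*Detecting Versus Repairing.* A static design must collect enough data to repair the model on every family. An adaptive algorithm only detects where the model fails, and then repairs it there. In the dense library, repairing a family costs of order $d$ times as much as checking it.

*The Gain Requires a Large Pool.* By Theorem 3, a gain polynomial in $d$ requires $\log K$ to be polynomial in $d$. The phenomenon therefore belongs to pools of combinatorial size.

## 6. Conclusion

For identifying all ε-best arms, the minimax value of adaptivity depends on the quality of the model. It is bounded on every arm set when $L$ is a small multiple of $\varepsilon/\sqrt d$. It can be polynomial in $d$ when $L$ is a larger constant multiple, and its largest order is $d$.

**Future Research Directions.** We have not determined the exact order of the gain when $L\sqrt d/\varepsilon$ lies between a constant and $\sqrt{\log d}$. In particular, it is open whether $\sqrt d$ is tight at the lower end. Our results are worst-case over the mean vector, assume Gaussian noise, and have unoptimized constants. Characterizing the adaptive complexity of each individual arm set in the intermediate regime also remains open.

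## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. arXiv:2202.06280.

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6).

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Chandak K, Tkachuk V, Tan X, Szepesvári C (2026) Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990.

DeVore RA (2007) Deterministic constructions of compressed sensing matrices. *J. Complexity* 23.

Donoho DL (1994) Statistical estimation and optimal recovery. *Ann. Statist.* 22(1).

Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Haupt J, Castro RM, Nowak R (2011) Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57(9).

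Heinrich S (2024) Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. *J. Complexity* 81.

Katz-Samuels J, Jain L, Karnin Z, Jamieson K (2020) An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. *NeurIPS*.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learn. Res.* 17.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian J. Math.* 12.

Krieg D, Novak E, Ullrich M (2024) On the power of adaption and randomization. arXiv:2406.07108.

Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

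Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. *COLT*. arXiv:2605.15663.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS*.

Plaskota L (1996) *Noisy Information and Computational Complexity* (Cambridge University Press).

Réda C, Tirinzoni A, Degenne R (2021) Dealing with misspecification in fixed-confidence linear top-m identification. *NeurIPS*.

---

# E-Companion

We use two standard facts (Boucheron et al. 2013). If $F$ is a $\varsigma$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\varsigma^2$ and $\mathbb P(F>\mathbb EF+x)\le e^{-x^2/(2\varsigma^2)}$. In lower bounds, we may assume that the algorithm has finite worst-case expected sample size.

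## EC.1. Proofs of Proposition 1 and Theorem 1

### EC.1.1. Proof of Proposition 1

Take a δ-PAC algorithm for one arm, and let $\nu_i$ be its expected number of pulls of arm $i$ when $\mu=0$. Let $f\in\mathcal M_L$ satisfy $\operatorname{osc}(f)>4\varepsilon$. The sets $G_{2\varepsilon}(f)$ and $G_{2\varepsilon}(-f)$ are disjoint. After changing the sign of $f$ if needed, the event $E$ that the output lies in $G_{2\varepsilon}(f)$ satisfies $\mathbb P_0(E)\le1/2$ and $\mathbb P_f(E)\ge1-\delta$.

Write $\operatorname{kl}$ for binary relative entropy. Lemma 1 of Kaufmann et al. (2016) gives
$$\tfrac12\|f\|_\nu^2\ge\operatorname{kl}\big(\mathbb P_0(E),\mathbb P_f(E)\big)\ge\tfrac12\log\tfrac1{4\delta}.$$
Thus $\nu/\log\frac1{4\delta}$ is feasible in (2), which proves the first claim.

Now let $\nu$ be any feasible allocation in (2), so that $\nu\ne0$, and put $V=V(\nu)$. If $V\theta=0$ with $\theta\ne0$, then $\Psi\theta$ vanishes on the support of $\nu$ but not everywhere. A multiple of it would violate (2), so $V$ is invertible.

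For $y=a_i-a_j\ne0$, apply (2) to $\theta=5\varepsilon V^{-1}y/\|y\|^2_{V^{-1}}$. This gives $\|y\|^2_{V^{-1}}\le25\varepsilon^2$. Draw $i$ and $j$ independently from $\nu/|\nu|$, and let $\bar a=\mathbb Ea_i$. Since $\bar a\bar a^\top\preceq V/|\nu|$,
$$25\varepsilon^2\ge\mathbb E\|a_i-a_j\|^2_{V^{-1}}=\frac{2d}{|\nu|}-2\|\bar a\|^2_{V^{-1}}\ge\frac{2(d-1)}{|\nu|}.\qquad∎$$

### EC.1.2. Proof of Theorem 1

Since $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, Proposition 1 gives the term $d\log(1/\delta)/\varepsilon^2$. It remains to prove the width term.

**Step 1: Prior and Reflection.** Set
$$W=3000\varepsilon,\qquad t_0=(w/W)^2,\qquad T=\frac{t_0\varepsilon}{100W}.$$
Draw $\theta\sim\mathcal N(0,V(t_0\lambda^*)^{-1})$, so that $\mathbb E\Phi(\theta)=W$. Run an algorithm on $\mu=\Psi\theta$ until time $\min\{\tau,\lfloor T\rfloor\}$. Let $\mathcal F$ consist of its seed and observations, and let $\nu$ be its vector of pull counts.

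The sampling and stopping decisions depend on $\theta$ only through past observations. Hence, given $\mathcal F$, the parameter is Gaussian with some mean $\bar\theta$ and covariance $V(t_0\lambda^*+\nu)^{-1}$. Put
$$g=\theta-\bar\theta,\qquad\theta'=\bar\theta-g.$$
Then $(\theta',\mathcal F)$ has the same law as $(\theta,\mathcal F)$. By the minimality of $w$,
$$\mathbb E[\Phi(g)\mid\mathcal F]\ge\frac w{\sqrt{t_0+T}}\ge W\Big(1-\frac T{2t_0}\Big)=W-\frac\varepsilon{200}.$$

**Step 2: A Conflicting Arm.** Let $I$ maximize $\langle a_i,g\rangle$. Since $\theta-\theta'=2g$,
$$Z:=\Delta_I(\Psi\theta)+\Delta_I(-\Psi\theta')=\Phi(\theta)+\Phi(-\theta')-2\Phi(g).$$
Both gaps are nonnegative, and $-\theta'$ has the prior law. Therefore $\mathbb EZ\le\varepsilon/100$ and $\mathbb P(Z>\varepsilon)\le0.01$.

Next we show that $\mathbb P(\operatorname{osc}(\Psi\theta')\le3\varepsilon)\le0.01$. Let $\varsigma$ be the largest standard deviation of $\langle a_i-a_j,\theta'\rangle$ over all pairs. The oscillation has mean $2W$ and variance at most $\varsigma^2$. If $\varsigma\le W/10$, the claim follows from Chebyshev's inequality. Otherwise, the maximizing pair alone bounds the probability by $3\varepsilon/\varsigma\le0.01$.

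Thus, with probability at least $0.98$,
$$\Delta_I(\Psi\theta)\le\varepsilon\qquad\text{and}\qquad\Delta_I(\Psi\theta')=\operatorname{osc}(\Psi\theta')-\Delta_I(-\Psi\theta')>2\varepsilon.$$
On this event, no set is correct for both $\theta$ and $\theta'$.

**Step 3: Sample Count.** The events that the algorithm stops by time $T$ with an answer correct for $\theta$, or correct for $\theta'$, have equal probability. Their intersection has probability at most $0.02$. Hence every algorithm satisfies
$$\mathbb P(\tau\le T\text{ and the answer is correct})\le0.51.\tag{EC.1}$$
A δ-PAC algorithm therefore has $\mathbb P(\tau>T)\ge0.39$. Its expected sample size under the prior is at least $0.39T=cw^2/\varepsilon^2$. ∎

## EC.2. Proof of Theorem 2

**Part (a).** By Theorem 1, only the upper bound is needed. Let
$$t=\frac{64\big(w+\sqrt{2d\log(1/\delta)}\big)^2}{\varepsilon^2},\qquad\nu^0=t(\lambda^*+\lambda^G).$$

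Batson et al. (2012) show that any finite family $y_i\in\mathbb R^D$ has weights $x_i\ge0$, with $O(D)$ of them nonzero, such that
$$\sum_iy_iy_i^\top\preceq\sum_ix_iy_iy_i^\top\preceq2\sum_iy_iy_i^\top.$$
Apply this to $y_i=\sqrt{\nu^0_i}\,(a_i,1)$. We obtain an allocation $\nu$ on $O(d)$ arms with $V:=V(\nu)\succeq V(\nu^0)$ and $|\nu|\le4t$. In particular, $\|a_i\|^2_{V^{-1}}\le d/t$ for all $i$.

Pull arm $i$ exactly $\lceil\nu_i\rceil$ times, and let $\bar y_i$ be the average. Set
$$\hat\theta=V^{-1}\sum_i\nu_ia_i\bar y_i,\qquad\hat\mu=\Psi\hat\theta.$$
This uses $4t+O(d)$ samples.

Write $\mu=\Psi\theta+b$. By Cauchy–Schwarz, the bias of $\langle a,\hat\theta-\theta\rangle$ for any arm $a$ is at most
$$L\sum_i\nu_i|a^\top V^{-1}a_i|\le L\sqrt{|\nu|}\,\|a\|_{V^{-1}}\le2L\sqrt d.$$
The deterministic part of $\hat\mu-\mu$ thus has oscillation at most $4L\sqrt d+2L\le\varepsilon/4$.

The noise in $\hat\theta$ is Gaussian with covariance at most $V^{-1}$. By Jensen's inequality, its oscillation over the arms has mean at most $2w/\sqrt t$. Its Lipschitz constant is at most $2\sqrt{d/t}$. It is therefore at most $\varepsilon/4$ with probability $1-\delta$, and (1) holds.

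**Part (b).** Pulling each arm $O(\log(K/\delta)/\varepsilon^2)$ times gives (1). For $L\ge5\varepsilon$, the vectors $5\varepsilon e_i$ belong to $\mathcal M_L$, so $H\ge K/(25\varepsilon^2)$. Proposition 1 then gives the lower bound $cK\log(1/\delta)/\varepsilon^2$.

For the remaining term, apply (EC.1) with the feature vectors $e_1,\dots,e_K\in\mathbb R^K$. Any design gives weight at most $2/K$ to more than half of these arms, so their squared width is at least $cK\log K$.

The prior has independent coordinates, and hence
$$\mathbb E\|\theta\|_\infty\le\mathbb E\operatorname{osc}(\theta)+\mathbb E|\theta_1-\theta_2|\le4W.$$
If $L\ge400W$, the prior lies in $\mathcal M_L$ with probability at least $0.99$. A δ-PAC algorithm is then correct with probability at least $0.89$. By (EC.1), $\mathbb E\tau\ge0.38T\ge cK\log K/\varepsilon^2$. ∎

## EC.3. Proof of Theorem 3

**Step 1: Linear Estimators.** Let $\nu$ attain the minimum in (2), and put $D(f)=\min_\theta\|f-\Psi\theta\|_\infty$. Rescaling in (2) gives
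$$\operatorname{osc}(f)\le\frac{4\varepsilon}LD(f)+4\varepsilon\|f\|_\nu\qquad\text{for all }f\in\mathbb R^K.$$
Each difference $\phi(f)=f_i-f_j$ is therefore dominated by a sum of two seminorms. By the Hahn–Banach theorem, $\phi=\phi_1+\phi_2$ for linear functionals satisfying
$$|\phi_1(f)|\le4\varepsilon D(f)/L,\qquad|\phi_2(f)|\le4\varepsilon\|f\|_\nu.$$

The functional $\phi_2$ involves only arms with $\nu_i>0$. Pull arm $i$ exactly $\lceil t\nu_i\rceil$ times, and let $\bar y$ be the vector of averages. Then $\phi_2(\bar y)$ is Gaussian with mean $\phi_2(\mu)$ and variance at most $16\varepsilon^2/t$.

**Step 2: A Small Set of Differences.** The oscillation is a norm on the range of $\Psi$ modulo constants, a space of dimension at most $d$. Its unit sphere has a $1/2$-net of size at most $5^d$. For each net point, choose a difference that attains its oscillation. The resulting set $P$ satisfies $|P|\le\min\{5^d,K^2\}$ and
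$$\operatorname{osc}(\Psi\vartheta)\le2\max_{\phi\in P}|\phi(\Psi\vartheta)|\qquad\text{for all }\vartheta\in\mathbb R^d.$$

**Step 3: Accuracy and Sample Count.** Set $t=32\log(2|P|/\delta)$. With probability at least $1-\delta$, we have $|\phi_2(\bar y)-\phi_2(\mu)|\le\varepsilon$ for all $\phi\in P$. Writing $\mu=\Psi\theta+b$, we get
$$|\phi_2(\bar y)-\phi(\Psi\theta)|\le\varepsilon+|\phi_1(\mu)|+|\phi(b)|\le5\varepsilon+2L\le7\varepsilon.$$

Let $\hat\theta$ minimize $\max_{\phi\in P}|\phi_2(\bar y)-\phi(\Psi\hat\theta)|$. By Step 2, $\operatorname{osc}(\Psi\hat\theta-\Psi\theta)\le28\varepsilon$, so $\operatorname{osc}(\Psi\hat\theta-\mu)\le30\varepsilon$. This is (1) at accuracy $60\varepsilon$. The design uses at most $tH+K$ samples, and Proposition 1 completes the proof. ∎

## EC.4. Proof of Theorem 4

In this section, implicit constants depend only on $\Lambda$, and $d$ is large in terms of $\Lambda$. In both cases of the theorem, $L\le\varepsilon/(16B)$, so $M\ge2$. We write $\mu(a)$ for the mean of arm $a$.

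### EC.4.1. Upper Bound for LinSIFT

Fix $\mu=\Psi\theta+b\in\mathcal M_L$. Let $b^\circ\in\mathbb R^d$ be the restriction of $b$ to the coordinate arms. The fitted model has bias
$$\beta_{sv}=\langle p_{sv},b^\circ\rangle$$
at a probe, and $|\beta_{sv}|\le BL$.

Call a probe *heavy* if $|\beta_{sv}|>L$, *light* otherwise, and *very heavy* if $|\beta_{sv}|>7L$. Call a family *bad* if it contains very heavy probes at more than $n/B$ sites.

**Lemma EC.1.** *Each site has fewer than $2B^2$ heavy probes, and there are fewer than $4B^3$ bad families.*

*Proof.* Suppose site $s$ has $h\ge1$ heavy probes. Let $x$ be the sum of their dictionary vectors, each multiplied by the sign of its bias. Then $\|x\|_2^2\le hr+h^2r/(2B^2)$ and $\|b_s^\circ\|_2\le L\sqrt r$. Hence
$$hL<\frac Br\langle x,b^\circ_s\rangle\le BL\sqrt{h+\frac{h^2}{2B^2}},$$
which gives $h<2B^2$.

For each bad family, choose very heavy probes at more than $n/B$ distinct sites. Two such collections share at most one probe. If there were $4B^3$ bad families, the union of their collections would contain more than $4B^2n-8B^6\ge2B^2n$ heavy probes. This contradicts the first claim. ∎

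**Lemma EC.2.** *Let $(\zeta_{sv})$ be centered, jointly Gaussian, and independent across sites, with variances at most $L^2/(16\log(2u))$. With probability at least $0.99$, every family $j$ satisfies*
$$\frac1n\sum_s\max_{v\in\mathcal V_{js}}|\zeta_{sv}|\le L.$$

*Proof.* Let $\varsigma^2$ be the variance bound. For fixed $j$, the left side has mean at most $\varsigma\sqrt{2\log(2u)}\le L/2$ and Lipschitz constant at most $\varsigma/\sqrt n$. It exceeds $L$ with probability at most $e^{-n}$. A union bound over families and (3) finish the proof. ∎

We now analyze one run. There are eight exceptional events, each of probability at most $0.01$.

**Step 1: The Drawn Sites Expose Every Bad Family.** Fix a bad family. The number of drawn sites at which it has a very heavy probe is hypergeometric. Its mean is at least $m/B$, and its variance is at most its mean. By Chebyshev's inequality, it is less than two with probability at most $4B/m$. By Lemma EC.1, this happens for some bad family with probability at most $16B^4/m=0.01$.

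**Step 2: Screening.** The calibration noise $\langle p_{sv},\tilde\theta-\theta-b^\circ\rangle$ has variance at most $B^2L^2/(\kappa r)$. Since $N\le2^r$, for large $\kappa$ it is at most $L$ in absolute value at all $mN$ screened probes, except with probability $0.01$. Condition on the drawn sites and on such a value of $\tilde\theta$.

Call a round *accurate* for a probe if its average $\bar y$ is within $L$ of the probe's mean. In an accurate round,
$$\big|\bar y-\langle p_{sv},\tilde\theta\rangle+\beta_{sv}\big|\le3L.$$
Thus an accurate round discards a light probe and keeps a very heavy one. For large $\kappa$, round $\ell$ is inaccurate with probability at most
$$2e^{-\kappa\ell/2}\le\frac{2^{-\ell}}{200B^2m}.$$
Each of the following therefore holds except with probability $0.01$.

- All very heavy probes at the drawn sites survive, since there are at most $2B^2m$ of them.
- No light probe survives, since each one passes a round with probability at most $1/2$.
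- Screening uses $O(N/L^2)$ samples. This follows from Markov's inequality, because its expected cost is at most
$$\sum_{\ell\le\lceil\log_2(100mN)\rceil}\big(mN2^{1-\ell}+2B^2m\big)\lceil\kappa\ell/L^2\rceil=O(N/L^2).$$

By Step 1, every bad family is now flagged. Two survivors at different sites belong together to at most one family. Hence at most $(2B^2m)^2=O(1)$ families are flagged.

**Step 3: Correctness.** Write $\hat\theta=\theta+b^\circ+z$. For large $\kappa$, each of the following holds except with probability $0.01$.

- $\|z\|_\infty\le\varepsilon/(8B)$.
- The conclusion of Lemma EC.2 holds for $\zeta_{sv}=\langle p_{sv},z\rangle$.
- The conclusion of Lemma EC.2 holds for the noise in the test averages $\bar y_{sv}$. We may generate this noise for all probes in advance.

The estimation errors are then bounded as follows.

- At a coordinate arm, the error is at most $\|z\|_\infty$.
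- At a probe, it is at most $(B+1)L+B\|z\|_\infty\le\varepsilon/4$.
- At a compound of a flagged family, it is at most $L+2ML$.
- An unflagged family is not bad, so $\frac1n\sum_s\max_{v\in\mathcal V_{js}}|\beta_{sv}|\le7L+L$. At its compounds, the error is at most $L+9ML$.

Since $ML=\varepsilon/40$ and $L\le\varepsilon/40$, we obtain $\|\hat\mu-\mu\|_\infty\le\varepsilon/4$.

**Step 4: Total Sample Count.** By (3), outside the exceptional events the run uses
$$O\left(\frac{N+nu\log(2u)}{L^2}+\frac{d\log d}{\varepsilon^2}\right)\tag{EC.2}$$
samples. Abort any run that would exceed this bound, and let it output zero. Each run is accurate with probability at least $0.92$. With probability $1-\delta$, a majority of $O(\log(1/\delta))$ runs are accurate, and their armwise median satisfies (1).

In case (a), $N=n=q$, $u=1$, and $d\log d/\varepsilon^2\le B^2\log^2d/L^2$. Thus (EC.2) is $O(\sqrt d/L^2)$. In case (b), $N\le d^2$ and $nu\log(2u)\le d^2$. Thus (EC.2) is $O(d^2/L^2)$.

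### EC.4.2. Lower Bound for Static Algorithms

**Step 1: A Hidden Compound.** Draw a family $J$ uniformly. Given $J$, independently draw uniform $v_s^*\in\mathcal V_{Js}$ and uniform signs $\sigma_s^*$ at all sites. Set $\theta_s=L\sigma_s^*v_s^*$, and set any remaining coordinates to zero. Define
$$f(a)=\langle a,\theta\rangle,\qquad\mu(a)=f(a)\,\mathbf 1\{|f(a)|>L\}.$$
Then $\mu\in\mathcal M_L$.

Put $U=MBL=20\Lambda\varepsilon$. For a compound with labels $(\sigma_s,v_s)$,
$$f(a)=\frac Un\sum_sX_s,\qquad X_s=\frac{\sigma_s\sigma^*_s\langle v_s,v_s^*\rangle}r.$$
Given $J$, the variables $X_s$ are independent, centered, and bounded by one in absolute value.

**Step 2: A Good Arm Is Hard to Guess.** The hidden compound has mean $U$, so every arm in $G_{2\Lambda\varepsilon}(\mu)$ has mean at least $0.9U$. Coordinate arms and probes have mean at most $BL\le U/2$, so such an arm must be a compound.

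We have $X_s\le0.1$ unless $(\sigma_s,v_s)=(\sigma_s^*,v_s^*)$. A good compound must therefore match the hidden one at more than $7n/8$ sites. Given $J$, matches are independent, and each has probability at most $1/(2u)$. There are at most $2^{5n/8}$ sets of at most $n/8$ sites. Hence every fixed arm $a$ satisfies
$$\mathbb P\big(a\in G_{2\Lambda\varepsilon}(\mu)\big)\le2^{5n/8}(2u)^{-7n/8}\le(2u)^{-n/4}.\tag{EC.3}$$

**Step 3: Every Fixed Arm Is Uninformative.** We claim that every arm satisfies
$$\mathbb E[\mu(a)^2]\le\iota:=\frac{B^2L^2}N.\tag{EC.4}$$

Coordinate arms have $\mu(a)=0$. A probe $p_{sv}$ has mean zero unless $v=v_s^*$, in which case its mean is $\pm BL$. In both libraries $v_s^*$ is uniform on $\mathcal V$, so (EC.4) holds for probes. Now consider a compound of family $j$.

*Plane library.* The assumption on $L$ gives $U\le L\sqrt d/40\le Lq$. If $J\ne j$, at most one $X_s$ is nonzero, so $|f(a)|\le U/q\le L$ and $\mu(a)=0$. The event $J=j$ has probability $q^{-2}$, and $\mathbb E[f(a)^2\mid J=j]=U^2/q$. Thus
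$$\mathbb E[\mu(a)^2]\le U^2/q^3\le L^2/q\le\iota.$$

*Dense library.* The assumption on $L$ gives $U/L\le\frac1{40}\sqrt{d/\log d}$. Given $J$, each $v_s^*$ is uniform on a union of orthogonal bases, so $\mathbb E[X_s^2\mid J]=1/r$. Put $x=nL/U$. Bernstein's inequality gives
$$\mathbb P(|f(a)|>L)\le2\exp\Big(-\frac{x^2}{2(n/r+x/3)}\Big)\le2\exp\Big(-\frac14\min\Big\{\frac{x^2r}n,\ x\Big\}\Big).$$
Since $nr\ge d/2$, we have $x^2r/n\ge800\log d$. Also $x\ge20\sqrt d/r\ge16\log d$ for large $d$. Therefore
$$\mathbb E[\mu(a)^2]\le2U^2d^{-4}\le L^2d^{-3}\le\iota.$$

**Step 4: Change of Measure.** Take a static algorithm that is δ-PAC for one arm at accuracy $\Lambda\varepsilon$, and set
$$T=\frac{n\log(2u)}{8\iota}.$$
Let $\mathbb P$ be the joint law of the hidden labels, the seed, and the rewards of the first $\lfloor T\rfloor$ arms in its sequence. Let $\mathbb Q$ be the same law with all reward means replaced by zero.

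The arm sequence is independent of the hidden labels. Hence (EC.4) gives
$$\operatorname{KL}(\mathbb P,\mathbb Q)\le T\iota/2.$$

Let $E$ be the event that the algorithm stops by time $T$ and returns an arm in $G_{2\Lambda\varepsilon}(\mu)$. Under $\mathbb Q$, the output is independent of the labels, so (EC.3) gives $\mathbb Q(E)\le(2u)^{-n/4}$. By data processing and the inequality $\operatorname{kl}(p,p')\ge p\log(1/p')-\log2$,
$$\mathbb P(E)\le\frac{T\iota/2+\log2}{(n/4)\log(2u)}\le\frac14+\frac4n\le\frac12.$$

It follows that $\mathbb P(\tau>T)\ge0.4$, and therefore
$$\mathsf S_{\rm one}(\Lambda\varepsilon)\ge\frac{nN\log(2u)}{20B^2L^2}.$$

For the plane library, $nN=q^2\ge d/4$. For the dense library, $N\ge d^2/4$ and $n\log(2u)\ge d/(160B^4)$. These give the lower bounds in (a) and (b). ∎
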